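# THE PRICE OF ROBUST AGGREGATION: TIME, ACCURACY AND COMMUNICATION UNDER CRASHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duplicate-insensitive sketches let a sensor network estimate a sum to relative error $\epsilon$ in spite of failures, at a cost of about $1/\epsilon^2$ bits per sensor. We ask whether this price belongs to the sketches or to robustness itself. We study synchronous local-broadcast networks of $N$ nodes with shared coins. Each input is held by one node, any number of nodes crash on a schedule fixed in advance, and every node still connected to the base station is within $\Lambda$ hops of it. For protocols that run for $b\Lambda$ rounds, we show that the optimal worst-case number of bits per node is $1/(\epsilon^2b^4)$ up to polylogarithmic factors, provided that $\Lambda$ is polylogarithmic and $b\le\epsilon^{-1/3}$. For every topology and every $\Lambda$, we give a protocol that uses $N^{o(1)}(1+1/(\epsilon b)+1/(\epsilon^2b^3))$ bits per node. Thus duplicate-insensitive sketches are nearly optimal among all protocols when $b$ is polylogarithmic, and are beaten by a polynomial factor when $b$ and $1/\epsilon$ are polynomial in $N$.

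**Key words.** sensor network, data aggregation, duplicates, crash failures, communication complexity

**AMS subject classifications.** 68W15, 68W20, 68Q17, 68M15

## 1. Introduction.

A sensor network without failures can add up its readings along a spanning tree, with each sensor sending a single number [15]. One crash, however, discards a whole subtree. The standard remedy is to send data along many paths, in a summary that is unaffected by the resulting duplicates [17, 8]. Cormode, Tirthapura and Xu [9] showed that one such summary can also support time decay, asynchronous arrivals and a range of aggregates.

These summaries are expensive. Their size grows as $1/\epsilon^2$, and [9] points out that this is unavoidable for duplicate-insensitive computation [12]. But when each observation originates at one sensor, the duplicates are created by the routing. The actual requirement is a correct answer despite failures, and a protocol could pursue it through acknowledgments, retransmission or rerouting. This leaves a basic question: must *every* robust protocol pay $1/\epsilon^2$?

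We show that the answer depends on the time available. A fast protocol must pay this price, whatever its design. A slower protocol need not, however many sensors crash.

**1.1. Problem Formulation.** We use essentially the model of [6, 20]. The network is a connected undirected graph $G$ on $N$ nodes with distinct $O(\log N)$-bit ids. The root $\rho$ never fails. In each synchronous round a node may broadcast a nonempty message, which all its live neighbors hear. All nodes have access to shared random bits.

Each non-root node has a *crash time*, possibly infinite, and takes no part in that round or any later one. Crash times are unknown to the protocol and independent of its random bits. The number of crashes is unrestricted.

*Time $t$* is the end of round $t$, and $G_t$ is the subgraph induced by the nodes with crash time greater than $t$. A node is *connected* at time $t$ if it lies in the component of $\rho$ in $G_t$. We are promised that, for every $t$, each connected node is within distance $\Lambda$ of $\rho$ in $G_t$. The nodes know $N$ and $\Lambda\le N$.

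A protocol runs for $b\Lambda$ rounds, where $b\ge1$ is an integer. Its *cost* is the largest total number of bits sent by any one node.

**1.2. Aggregates.** Node $v$ holds an integer $x_v\ge0$. Let $S_{hi}$ be the sum of all inputs, and $S_{lo}$ the sum over the nodes connected at the end. The input of a failed node may be counted or omitted, as in [3, 6].

DEFINITION 1.1. *For $0<\epsilon\le1/2$, an output is $\epsilon$-accurate if it lies in $[(1-\epsilon)S_{lo},(1+\epsilon)S_{hi}]$.*

This covers the decayed sums of [9] for an integral decay function announced before the run, when each observation is held by one sensor. We take $x_v$ to be the total decayed weight of the observations at $v$, or of those that satisfy a given predicate.

In the upper bounds, $x_v$, $1/\epsilon$ and $b$ are at most $N^{O(1)}$. The notation $\tilde O$ hides factors polylogarithmic in $N$, and "w.h.p." means with probability at least $1-N^{-c}$ for any desired constant $c$. We write $\ell=\lceil C\log N\rceil$ for a sufficiently large constant $C$.

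**1.3. Contribution.** Our first result applies to all protocols in this model.

THEOREM 1.2. *There is a constant $c>0$ with the following property. If $\epsilon^2b^4\log(1/\epsilon)\le c$, there is a network with $O(1/(\epsilon b)^2)$ nodes and $\Lambda=5$ on which every protocol that is $\epsilon$-accurate with probability at least $2/3$ has cost at least*
$$\frac{c}{\epsilon^2b^4\log(2b)}.$$
*This holds even if the topology is known and the inputs are bits.*

THEOREM 1.3. *On every network there is a protocol that is $\epsilon$-accurate w.h.p. and has cost*
$$(\Lambda\log N)^{O(1)}\Big(1+\frac1{\epsilon b}+\frac1{\epsilon^2b^4}\Big).$$

For polylogarithmic $\Lambda$ and $b\le\epsilon^{-1/3}$, these two bounds match up to polylogarithmic factors. The third result removes the polynomial dependence on $\Lambda$, and gives up one power of $b$.

THEOREM 1.4. *On every network there is a protocol that is $\epsilon$-accurate w.h.p. and has cost*
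$$\Gamma\cdot\Big(1+\frac1{\epsilon b}+\frac1{\epsilon^2b^3}\Big),\qquad \Gamma=2^{O(\sqrt{\log\Lambda\,\log\log N})}(\log N)^{O(1)}=N^{o(1)}.$$

In particular, $N^{o(1)}$ bits per node suffice once $b\ge1/\epsilon$. Neither protocol needs to know the topology. Throughout, the constants hidden in $\Gamma$ may change from one use to the next.

*Outline of the Paper.* Section 2 discusses earlier work. Section 3 reduces accurate summation to a weaker task, in which every input is delivered approximately once. Sections 4 and 5 solve that task for networks of small radius and for arbitrary networks. Section 6 proves the lower bound, and Section 7 states what remains open.

## 2. Related Work.

Nath, Gibbons, Seshan and Anderson [17] and Considine, Li, Kollios and Byers [8] developed multi-path aggregation with duplicate-insensitive sketches. Flooding such a sketch costs $\tilde O(1/\epsilon^2)$. To our knowledge, this was the best bound for general networks that does not depend on the number of crashes. Averaging protocols such as [2] tolerate message loss, but their cost depends on the mixing time of the network.

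The closest work is that of Chen, Yu, Zhao and Gibbons [6], who proved an exponential gap between summation with and without failures. Up to logarithmic factors, their lower bounds are $1/\epsilon^2$ when $b$ is below a small constant, and $1/(\epsilon b^2)$ in general. Theorem 1.2 squares the latter bound. The *cycle promise*, and its use to simulate a crashing network by two players, are due to them. We supply a Gap-Hamming bound under that promise. The ordinary Gap-Hamming bound is due to Chakrabarti and Regev [5], and Hadar, Liu, Polyanskiy and Shayevitz [11] gave an information-theoretic proof. Our conditioning on a prefix of one input and a suffix of the other is standard; see [4].

Zhao, Yu and Chen [20] showed that zero-error summation costs $1+f/b$ up to polylogarithmic factors, where $f$ bounds the number of edges incident to crashed nodes. This gives no gain over sketches when $f\ge b/\epsilon^2$.

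Our protocols borrow several ideas. Spreading a commitment over many exchanges goes back to randomized coordinated attack [19]. Recovering a number from its multiples modulo one follows phase estimation [14]. Randomly perturbed shortest paths appear in [13, 16], and their stability under deletions is used in [10]. We also use Cohen's least-element lists [7] and a randomized heavy-path decomposition [18].

## 3. Sums from Approximate Delivery.

**3.1. High-level description.** Suppose that the root receives $\sum_v c_vx_v$, with unknown coefficients $c_v=1\pm\sigma$. Our protocols will achieve $\sigma\approx1/b$. To remove the bias, the root needs the weighted average of $c_v-1$.

Let a random set of nodes each send the number 1, through the same coefficients. The size of the set is unknown, but it is an integer. The fractional part of the received total therefore reveals the sum of the errors $c_v-1$ modulo one. For sets of size up to about $1/\sigma^2$, that sum fluctuates by less than a constant, so it can be recovered. One number then measures the average error to within $\sigma^2$, and $\sigma^4/\epsilon^2$ numbers measure it to within $\epsilon$.

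Nodes that crash during delivery have arbitrary coefficients. We handle them by repeating the measurement in several windows of time.

**3.2. Formal Description.** We start with two standard facts [7].

FACT 3.1. *Let $U_1\subseteq U_2\subseteq\cdots$ be fixed sets with $n\le N^{O(1)}$ elements in all, ranked in random order. W.h.p., $O(k\log N)$ elements are among the $k$ smallest of some $U_i$. For $k=1$ the expected number is at most $1+\ln n$.*

Indeed, list the elements by first appearance. The $j$th is among the $k$ smallest of the first $j$ with probability $\min(1,k/j)$, and these events are independent.

We apply this to floods in which nodes forward only changes to the $k$ smallest ranks they know. A node then holds the $k$ smallest elements of the set that would have reached it had everything been forwarded. That set depends on the crashes, but not on the ranks.

FACT 3.2. *An $\epsilon$-accurate output can be computed w.h.p. in $\Lambda$ rounds at cost $\tilde O(1/\epsilon^2)$.*

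For this, treat $x_v$ as $x_v$ distinct units with random hash values, and flood the $k=O(\epsilon^{-2}\log N)$ smallest. The root estimates the size of a fixed set of between $S_{lo}$ and $S_{hi}$ units.

Now divide the run into $m=\Theta(\log N)$ consecutive *windows*. Let $S_i$ be the total input of the nodes connected at the end of window $i$, with $S_0=S_{hi}$. Window $i$ is *calm* if
$$84(S_{i-1}-S_i)\le\min\{S_i-S_m,\;S_0-S_i\}.$$

LEMMA 3.3. *At most $O(\log N)$ windows are not calm, regardless of $m$.*

*Proof.* In a window that is not calm, either the integer $S_i-S_m$ falls by a factor of at least $85/84$, or the integer $S_0-S_i$ grows by a factor of at least $84/83$. In either case the change is strict. Both sequences are monotone and lie in $[0,N^{O(1)}]$. □

Fix a window. Let $U$ and $U'$ be the sets of nodes connected at its start and end, let $S$ and $S'$ be their total inputs, and let $\theta=S-S'$.

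The window begins with Fact 3.2 at accuracy $1/2$, after which the root floods its estimate $\hat S$. If $\hat S=0$, the result of the window is 0. In a calm window $S'\ge S/2$, so w.h.p.
$$S/4\le\hat S\le2S.\tag{3.1}$$
The rest of the window is spent on the following task.

DEFINITION 3.4. *Let $N^{-O(1)}\le\kappa\le\ell^{-2}$. In a $\kappa$-delivery, each node supplies an integer vector $\mathbf p_v$ with first coordinate $x_v$, and the root obtains $\sum_vc_v\mathbf p_v$. The coefficients $c_v$ do not depend on the other coordinates. With probability at least $0.9$, both of the following hold:*

1. *$0\le c_v\le2$ for all $v$, and $c_v=0$ for $v\notin U$.*
2. *$|c_v-1|\le1/\ell$ for all $v\in U'$, and $\sum_{v\in U'}x_v(c_v-1)^2\le\kappa S$.*

Let $\lambda_i=2^{i-1}/\hat S$ for $1\le i\le h$, where $h$ is the largest index with $\lambda_h\le1/(4\ell\kappa\hat S)$. Let $s=\ell+\lceil1280^2\ell\kappa^2/\epsilon^2\rceil$. Write $\langle y\rangle$ for the representative of $y$ modulo 1 in $[-1/2,1/2)$.

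**Algorithm 1: WindowEstimate**

1. For each $i\le h$ and each of $s$ trials, node $v$ independently rounds $\lambda_ix_v$ up or down to an integer $n_v$ of mean $\lambda_ix_v$. The vector $\mathbf p_v$ consists of $x_v$ and these $sh$ *sample entries*.
2. Run a $\kappa$-delivery. Let $F_{i,j}$ be the coordinate received for rate $\lambda_i$ and trial $j$.
3. Set $\mu_0=0$. For $i=1,\dots,h$, set $\mu_i=\mu_{i-1}+\frac1{\lambda_is}\sum_{j=1}^s\langle F_{i,j}-\lambda_i\mu_{i-1}\rangle$.
4. Return $\hat V=\sum_vc_vx_v-\mu_h$.

LEMMA 3.5. *In a calm window, $|\hat V-S'|\le\epsilon S'+42\theta$ with probability at least $3/4$.*

*Proof.* Assume $S>0$. Condition on (3.1) and on coefficients that satisfy Definition 3.4. Put $\mu=\sum_{v\in U'}x_v(c_v-1)$. Then $|\sum_vc_vx_v-S'-\mu|\le2\theta$. Since $S\le2S'$, it suffices to show that
$$|\mu_h-\mu|\le\epsilon S/2+40\theta.$$

For a trial at rate $\lambda_i$, let $Z=\sum_{v\in U'}n_v(c_v-1)$. Its mean is $\lambda_i\mu$, and its variance is at most $\lambda_i\kappa S\le1/\ell$. Each summand is within $1/\ell$ of its mean. By Bernstein's inequality, w.h.p. $|Z-\lambda_i\mu|\le1/16$ in every trial.

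Call a trial *spoiled* if $n_v\ne0$ for some $v\in U\setminus U'$. This has probability at most $\lambda_i\theta$. In every other trial, $F_{i,j}\equiv Z\pmod1$. Let $\eta_i$ be the fraction of spoiled trials at rate $\lambda_i$, and let $\bar Z_i$ be the average of $Z$ over all trials at that rate. W.h.p., $\eta_i\le1/16$ whenever $\lambda_i\theta\le1/32$.

Consider the invariant
$$\lambda_i|\mu_{i-1}-\mu|\le1/4.\tag{3.2}$$
It holds for $i=1$, since $|\mu|\le S/\ell$. When it holds, $|Z-\lambda_i\mu_{i-1}|\le5/16$. So $\langle F_{i,j}-\lambda_i\mu_{i-1}\rangle$ equals $Z-\lambda_i\mu_{i-1}$ in an unspoiled trial, and is within 1 of it in a spoiled one. Hence
$$\lambda_i|\mu_i-\mu|\le|\bar Z_i-\lambda_i\mu|+\eta_i.\tag{3.3}$$
If $\lambda_i\theta\le1/32$, the right side is at most $1/8$, which gives (3.2) for $i+1$.

Suppose first that some $i\le h$ has $\lambda_i\theta>1/32$, and take the smallest such $i$. Then (3.2) holds at $i$. The remaining updates move the estimate by at most $\sum_{k\ge i}1/(2\lambda_k)\le1/\lambda_i$. So $|\mu_h-\mu|\le5/(4\lambda_i)\le40\theta$.

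Otherwise (3.3) holds at $i=h$. Its right side has expectation at most $(\ell s)^{-1/2}+\lambda_h\theta$, and $1/\lambda_h\le16\ell\kappa S$. By Markov's inequality, except with probability $1/40$,
$$|\mu_h-\mu|\le640\,\kappa S\sqrt{\ell/s}+40\theta\le\epsilon S/2+40\theta.$$
The failure probabilities add up to less than $1/4$. □

THEOREM 3.6. *The median of the $m$ window estimates is $\epsilon$-accurate w.h.p.*

*Proof.* In a calm window $i$ we have $42\theta\le(1-\epsilon)(S_i-S_m)$ and $42\theta\le S_0-S_i$. The bound of Lemma 3.5 then places $\hat V$ in $[(1-\epsilon)S_m,(1+\epsilon)S_0]$, and $S_m\ge S_{lo}$. By Lemma 3.3, we can choose $m$ so that nine tenths of the windows are calm. The windows use independent coins, so a Chernoff bound finishes the proof. □

It is enough to bound the cost w.h.p. in calm windows. A node that would exceed this bound falls silent for the rest of the window, so that the bound holds in every execution.

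## 4. Aggregation in Networks of Small Radius.

**4.1. High-level description.** A node can never be sure whether its last message arrived. We therefore hand over each input in many small installments, of which at most one is in doubt. Near the leaves of a tree the vectors are sparse, so this repetition is cheap. Where they become dense, a *hub* collects the installments and forwards their total once. There are few hubs, so the root can announce exactly which totals it received.

We first construct trees whose paths seldom break. For use in Section 5, we allow a link of the tree to span up to $r$ edges.

**4.2. Stable Plans.** Fix a set $W$ of participating nodes, a target $w\in W$, and integers $r,K\ge1$. Let $M$ be the smallest power of two that is at least $\ell(K+1)$.

**Algorithm 2: Plan($W,w,r,K$)**

1. Rank the nodes in random order. Independently give each node $u$ a toll $\mathrm{toll}(u)\in\{1,\dots,\ell\}$, taking the value $k$ with probability proportional to $2^k$. Give $w$ the label $\mathrm{toll}(w)$.
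2. Run stages $a=1,\dots,M$, of $r$ rounds each. In stage $a$, the nodes with label $a$ flood their ids inside $W$. Every node forwards each new minimum-rank id of the current stage.
3. If $a$ is the first stage in which $u\ne w$ hears an id, then $u$ takes the label $a+\mathrm{toll}(u)$. Its *parent* is its minimum at the end of that stage.
4. Nodes with labels above $M$ are left out of the tree.

The *region* $W_z$ consists of the nodes whose current minimum was $z$ at some moment, including $z$ itself. Following parents gives each tree node a *chain* to $w$, with at most $M$ nodes. The chain is *intact at time $t$* if, for each of its links $(u,z)$, the distance from $u$ to $z$ in $G_t[W_z]$ is at most $r$.

LEMMA 4.1. *W.h.p., every node lies in $O(\log^2N)$ regions and sends $O(\log^2N)$ ids.*

*Proof.* Let $a$ be the first stage that reaches a node $y$, so that the label of $y$ is at most $a+\ell$. Suppose that the id of $z$ reaches $y$ in a stage later than the label of $y$. The path it used was alive during $y$'s own stage, so $z$ heard an id by then. Hence the label of $z$ is at most $a+2\ell$. Thus at most $2\ell+1$ stages reach $y$. Labels do not depend on ranks, so Fact 3.1 applies to each stage. □

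LEMMA 4.2. *Fix $v\in W$, and consider the times $t$ at which $v$ is within distance $Kr$ of $w$ in $G_t[W]$. On these times there is a nondecreasing function $\Phi_v$, with values in $[0,M]$, such that the following holds. A plan that starts at time $t$ and ends by time $t'$ gives $v$ a chain intact at time $t'$, except with probability*
$$4\big(\Phi_v(t')-\Phi_v(t)\big)+N2^{1-\ell}.$$

*Proof.* A *hop at time $t$* is an ordered pair of nodes within distance $r$ in $G_t[W]$. A *route* is a sequence of hops ending at $w$, and its price is the sum of the tolls of its nodes. Let $\psi_t(v)$ be the lowest price of a route from $v$ at time $t$, and put $\Phi_v(t)=\mathsf E\,\psi_t(v)$. This is nondecreasing and at most $\ell(K+1)\le M$.

Say that $v$ is *hit* if some cheapest route from $v$ at time $t$ uses a pair that is no longer a hop at time $t'$.

First we bound the probability of a hit. Take a toll vector for which $v$ is hit and no toll equals 1. Among the lost hops on cheapest routes from $v$, let $(u,z)$ be the first in a fixed ordering of all pairs. Lower the tolls of $u$ and $z$ by one.

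Cheapest routes are simple, so the new cheapest routes are exactly the old ones that visit both $u$ and $z$. Under the old tolls $\psi_t(u)=\mathrm{toll}(u)+\psi_t(z)$, so each such route goes directly from $u$ to $z$. This has two consequences:

- Under the new tolls, $\psi_{t'}(v)\ge\psi_t(v)+1$.
- The pair $(u,z)$ is still the first lost hop on a cheapest route, so the map on toll vectors is injective.

The map divides the probability of a toll vector by 4. Some toll equals 1 with probability at most $N2^{1-\ell}$. Therefore
$$\Pr[v\text{ is hit}]\le4\Pr[\psi_{t'}(v)\ge\psi_t(v)+1]+N2^{1-\ell},$$
which is at most the stated bound.

Now suppose that $v$ is not hit, so that $\psi_t(v)=\psi_{t'}(v)$. By induction along a cheapest route at time $t'$, the label of $v$ is at most $\psi_{t'}(v)$. The label is also the price of $v$'s chain, which is a route at time $t$. So the chain is a cheapest route, and each of its links $(u,z)$ is still a hop at time $t'$.

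Take a path of at most $r$ edges from $z$ to $u$ in $G_{t'}[W]$. After $i$ rounds of $z$'s stage, the node $i$ edges along this path holds a rank no larger than that of $z$. A smaller rank would reach $u$ within the stage, contradicting the choice of parent. Hence the path lies in $W_z$, and the chain is intact. □

**4.3. Delivery by Installments.** Take $W$ to be all nodes, $w=\rho$, $r=1$ and $K=\Lambda$, so that $M=\tilde O(\Lambda)$. A sweep up or down the tree, scheduled by labels, takes $M$ rounds. Let $R$ and $Q$ be integer parameters. Each node keeps a residual weight $y_v$, initially 1. We run $10M$ phases with independent plans.

**Algorithm 3: Phase**

1. Build a plan, and sum the inputs $x_v$ up its tree. The root is a *hub*, as is every node whose partial sum is at least $\hat S/Q$. The *home* of $v$ is the first hub on its chain, possibly $v$ itself.
2. Repeat the following two sweeps $R$ times.
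   - *Up.* Each node adds $y_v\mathbf p_v$ to the vectors sent in this sweep by its non-hub children. A non-hub sends the result to its parent, encoded as a list of changes since the previous sweep. It sends a message even if the list is empty. A hub adds $1/R$ times the result to its store for this phase.
   - *Down.* Each hub sends its id, and non-hubs forward the id received from their parent. Let $\beta_v$ count the sweeps in which $v$ receives its home's id. For a hub, $\beta_v=R$.
3. The hubs sum their stores up the tree, attaching the ids of the hubs included. The root adds the result to its total, and floods the list of ids for $\Lambda$ rounds.
4. A node whose home is on the list sets $y_v\leftarrow y_v(1-\beta_v/R)$.

LEMMA 4.3. *Let $\sigma=10M/R\le1/\ell$. The phases form a $\sigma^2$-delivery that takes $O(M^2R)$ rounds. For a suitable $Q$, given (3.1), the vectors of Algorithm 1 are delivered w.h.p. at cost*
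$$(\Lambda\log N)^{O(1)}\big(1/\sigma+\sigma/\epsilon+\sigma^4/\epsilon^2\big).$$

*Proof.* **Correctness.** The coefficients depend only on the inputs, $\hat S$, the plans and the crashes. Nodes outside $U$ never join a tree.

Consider a phase in which $v$'s home is on the list, and so was alive throughout step 2. Let $\alpha_v$ count the up sweeps that carried $v$'s term to its home. Success in any sweep shows that the path was alive in all earlier sweeps. Hence $\beta_v\le\alpha_v\le\beta_v+1$. The coefficient $c_v$ grows by $y_v\alpha_v/R$, while $y_v$ falls by $y_v\beta_v/R$. So $c_v+y_v$ grows by between 0 and $1/R$. In all other phases neither quantity changes.

A node that misses the list is disconnected and never contributes again, so we may treat its last update as having been performed. Consequently $1\le c_v+y_v\le1+\sigma$ at the end.

If $v$'s chain is intact at the end of some phase, then $\beta_v=R$, all ancestors of its home are hubs, and its home is on the list. Then $y_v$ becomes 0. For $v\in U'$, the failure probabilities in Lemma 4.2 telescope to at most $5M$ over the $10M$ phases. By independence and the inequality of arithmetic and geometric means, all phases fail with probability at most $2^{-10M}$. Thus w.h.p. $1\le c_v\le1+\sigma$ for all $v\in U'$.

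**Cost.** Each input enters at most $M$ partial sums, so there are at most $4MQ+1$ hubs. Step 3 costs $O(sh+MQ)$ numbers per node.

At a non-hub, the set of contributing nodes only shrinks from sweep to sweep. It is independent of the sample entries, and its total input is below $\hat S/Q$. With $\kappa=\sigma^2$, the expected number of its nonzero sample entries is therefore at most $2s\lambda_h\hat S/Q\le s/(\kappa Q)$. Each such entry causes at most two changes. So w.h.p. step 2 costs $O(R+\ell+s/(\kappa Q))$ numbers.

All numbers have $\tilde O(\Lambda)$ bits, since their denominators divide $R^{10M+1}$. We have $s=\tilde O(1+\sigma^4/\epsilon^2)$. Taking $Q=\lceil\sqrt{s/\kappa}\,\rceil=\tilde O(1/\sigma+\sigma/\epsilon)$ gives the bound. □

*Proof of Theorem 1.3.* Suppose that $b\le\epsilon^{-1/2}$. Choose the largest $R$ for which all windows fit in $b\Lambda$ rounds. If $R<10M\ell$, then $b\le(\Lambda\log N)^{O(1)}$ and Fact 3.2 already gives the bound. Otherwise $\Omega(1/b)\le\sigma\le(\Lambda\log N)^{O(1)}/b$. We apply Lemma 4.3 and Theorem 3.6, noting that $b\le1/(\epsilon b)$.

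For $b>\epsilon^{-1/2}$, the claim follows from Theorem 1.4, which is proved next. In that range $1/(\epsilon^2b^3)\le1/(\epsilon b)$, and always $\Gamma\le(\Lambda\log N)^{O(1)}$. □

## 5. Aggregation in Arbitrary Networks.

**5.1. High-level description.** When $\Lambda$ is large, a path of single edges may break too often to be useful. We instead use a plan with few, long links, and cross each link by flooding its region.

A region cannot afford a separate flood for every child. We flood the data of one *favorite* child, and collect the others by a recursive call with shorter links. Only logarithmically many links of a chain need the recursion.

Finally, we prepare plans of several ages, and each node uses the oldest one that still works. As the starting time varies, a node then uses few distinct plans, and each of them can break only once.

**5.2. Formal Description.** A *payload* is any summary that can be merged with others without exceeding a fixed size [1], such as a vector of bounded sums. Let
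$$L=\max\{1,\lceil\sqrt{\log\Lambda/\log\log N}\,\rceil\},\qquad K=\lceil\Lambda^{1/L}\rceil,\qquad\tau_j=(4M)^j,$$
with $M$ as in Section 4.2. Let $T\le N^{O(1)}$ be a power of two. The nodes share a uniformly random $t\in\{0,\dots,T-1\}$.

A *call* has a level $j$, a node set $W$, a target $w$, a dyadic interval $I$ containing $t$, and an offset $o$. Its members know of it by time $\min I+o$. They hand it their payloads at time $t+o$, and it ends by time $t+o+\tau_j$.

In a call of level 0, members broadcast their payloads and $w$ merges those it hears. A call of level $j\ge1$ proceeds as follows, with $r=K^{j-1}\le\tau_{j-1}$.

**Algorithm 4: Collect($j,W,w,I,o$)**

Steps 1, 2 and 4 are run separately for each dyadic $J\subseteq I$ with $t\in J$ and $|J|\ge\tau_j$.

1. *Prepare, from time $\min J+o$.* Run Plan($W,w,r,K$), and give the nodes fresh, distinct random priorities. For $a=M,\dots,1$, spend $r$ rounds on all $z$ of label $a$ in parallel. The children of $z$ flood their priorities in $W_z$, with only new minima forwarded. Node $z$ records the smallest value heard, and adopts it as its own priority if it is smaller. The child that sent this value is the *favorite* of $z$.
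2. *Verify, from time $t+o+2Mr$.* The target is verified. For $a=1,\dots,M$, each verified $z$ of label $a$ floods its recorded value in $W_z$ for $r$ rounds. Children that hear it become verified, and learn whether they are the favorite.
3. *Choose.* Each node assigns its payload to the longest $J$ in which it is verified. If there is none, the payload is dropped.
4. *Send, from time $t+o+3Mr$.* For $a=M,\dots,1$, spend $\tau_{j-1}$ rounds on all $z$ of label $a$ in parallel. The favorite, if verified, floods its current $J$-payload in $W_z$ for $r$ rounds. The other verified children hand theirs to
$$\text{Collect}\big(j-1,\;W_z,\;z,\;J,\;o+3Mr+(M-a)\tau_{j-1}\big).$$
Node $z$ merges the flooded payload and the result of this call into its own $J$-payload.
5. The target merges its payloads over all $J$.

The call ends in time because $3Mr+M\tau_{j-1}\le\tau_j$. Members of a recursive call learn of it when the plan is built, which is early enough. Messages are tagged with their call and interval. Each child hands over its payload once, by one method, so no input is ever merged twice.

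For the analysis, fix independent coins for every possible call and every dyadic $J$. The outcome of step 1 for $J$ is then the same for all $t\in J$.

Call $t\in I$ *bad for $v$* if $v$ is within distance $K^j$ of $w$ in $G_{t+o+\tau_j}[W]$, but a payload handed over by $v$ would not reach $w$.

LEMMA 5.1. *For a fixed call of level $j$ and a fixed $v$, the expected number of bad $t$ is at most $B_j=(c_1M\log^2N)^{j+1}$, for a constant $c_1$.*

*Proof.* At level 0 no $t$ is bad. Let $j\ge1$. We may assume that $|I|\ge\tau_j$, since $\tau_j\le B_j$.

Let $t^*$ be the last $t\in I$ that satisfies the distance condition; if there is none, we are done. We consider only times $t\le t^*$ and intervals with $\min J\le t^*$. Call $J$ *sound* if its plan gives $v$ a chain intact at time
$$e(J)=\min\{\max J,t^*\}+o+\tau_j.$$
If $t$ lies in a sound $J$, then $v$ is verified in $J$.

Among intervals $J$ of one length, the periods $[\min J+o,e(J)]$ cover each time at most twice. By Lemma 4.2, the expected number of unsound intervals of each length is at most $9M$. Applying this to the length $\tau_j$, the expected number of $t$ at which $v$ is verified in no interval is at most $9M\tau_j$.

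At any other $t$, the interval that $v$ chooses is *exposed*, meaning that it is $I$ or its dyadic parent is unsound. The expected number of exposed intervals is at most $1+18M\log_2T$. Whether $J$ is exposed is independent of the coins of $J$ and of its recursive calls.

Now fix $J$. We count the $t\in J$ at which $v$ is verified in $J$, yet its payload would be lost if assigned to $J$. There are two cases.

*The chain is not intact at time $t+o+\tau_j$.* Verification shows that it was intact at time $t+o+2Mr$. A chain ceases to be intact only once, so this accounts for at most $\tau_j$ values of $t$.

*The chain is intact at that time.* All nodes on the chain are verified, and all floods by favorites on it succeed. So $t$ is bad for $u$ in the recursive call of some link $(u,z)$ where $u$ is not the favorite. Given the plan and the priorities, each such link accounts for at most $B_{j-1}$ values of $t$ in expectation.

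Along a chain that is intact through step 1, the adopted priorities are the minima of nested sets. These sets do not depend on the priorities. The minimum changes at every link whose child is not the favorite. By Fact 3.1, the expected number of such links is at most $\ln N$.

In total, the expected number of bad $t$ is at most
$$9M\tau_j+(1+18M\log_2T)(\tau_j+B_{j-1}\ln N),$$
which is at most $B_j$ when $c_1$ is large enough. □

THEOREM 5.2. *Let $N^{-O(1)}\le\delta<1$. In $\Gamma\Lambda/\delta$ rounds, the root can obtain a merge of the nodes' payloads in which none appears twice, and each node connected at the end is omitted with probability at most $\delta$. W.h.p., each node sends at most $\Gamma$ payloads and $\Gamma$ further bits.*

*Proof.* Run a call of level $L$ on all nodes, with target $\rho$, $I=\{0,\dots,T-1\}$ and $B_L/\delta\le T<2B_L/\delta$. Since $K^L\ge\Lambda$, Lemma 5.1 bounds the omission probability by $\delta$. Since $K\le2\Lambda^{1/L}$ and $M=O(K\log N)$,
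$$\tau_L\le B_L\le\Lambda^{1+1/L}(\log N)^{O(L)}\le\Gamma\Lambda.$$

By Lemma 4.1, a member of a call belongs w.h.p. to $O(\log^3N)$ of its immediate recursive calls. For each of these it forwards at most one flooded payload and, by Fact 3.1, $O(\log N)$ control messages. Over all levels this gives $(\log N)^{O(L)}\le\Gamma$ messages, with tags of $O(L\log N)$ bits. □

*Proof of Theorem 1.4.* Choose $\delta=\Gamma/b$, with $\Gamma$ large enough that Theorem 5.2 fits in a window. If $\delta>\ell^{-2}$, then Fact 3.2 gives the bound.

Otherwise, run $R$ independent copies of Theorem 5.2 concurrently on the vectors $\mathbf p_v$, where $\ell^2\le R\le1/\delta$, and average the results. Then $c_v$ is the fraction of copies that include $v$.

For $v\in U'$, the number of omissions is dominated by a binomial variable with parameters $R$ and $\delta$. It is at least $\ell$ with probability at most $1/\ell!$, so w.h.p. $|c_v-1|\le1/\ell$. Also,
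$$\mathsf E(c_v-1)^2\le\delta/R+\delta^2\le2\delta/R.$$
By Markov's inequality, this is a $\kappa$-delivery with $\kappa=40\delta/R$.

Theorem 3.6 now gives an accurate protocol of cost $\Gamma\cdot(R+\delta^2/(R\epsilon^2))$. With $R=\min\{\lfloor1/\delta\rfloor,\ \ell^2+\lceil\delta/\epsilon\rceil\}$, the cost is $\Gamma\cdot(1+\delta/\epsilon+\delta^3/\epsilon^2)$. □

## 6. A Lower Bound for All Protocols.

**6.1. Gap-Hamming on a Cycle.** Let $q\ge2$. For $i=1,\dots,n$, independently choose $X_i$ uniformly from $\{0,\dots,q-1\}$ and a uniform bit $Z_i$, and set $Y_i=(X_i-Z_i)\bmod q$. Alice holds $X$ and Bob holds $Y$. Put $\zeta_i=2Z_i-1$ and $D=\sum_i\zeta_i$. Entropy and information are measured in nats.

LEMMA 6.1. *For the transcript $\Pi$ of any deterministic protocol, and any real function $f$,*
$$\mathsf E\,(D-f(\Pi))^2\ \ge\ n-2q\sqrt{2nH(\Pi)}.$$

*Proof.* The $2q$ possible values of $(X_i,Y_i)$ are the edges of a cycle, whose vertices alternate between values of $X_i$ and values of $Y_i$. The two edges at any vertex have opposite signs $\zeta_i$.

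Let $C_i=(\Pi,X_{<i},Y_{>i})$. Let $p_i$ be the distribution of the edge $(X_i,Y_i)$ given $C_i$, and let $m_i$ be its minimum over the $2q$ edges. Define
$$\varphi_i=\zeta_i\,m_i/p_i(X_i,Y_i).$$
We will show that the $\varphi_i$ are orthogonal to each other and to $f(\Pi)$, but correlate well with $D$.

Given $X_{<i}$ and $Y_{\ge i}$, the variables $X_{\ge i}$ and $Y_{<i}$ are independent. They stay independent given $\Pi$, since the inputs that produce one transcript form a rectangle. So $X_i$ has the same distribution given $(\Pi,X_{<i},Y)$ as given $(C_i,Y_i)$. Symmetrically, $Y_i$ has the same distribution given $(\Pi,X,Y_{>i})$ as given $(C_i,X_i)$.

At each vertex, the two values of $p_i\varphi_i$ are $m_i$ and $-m_i$. Therefore
$$\mathsf E[\varphi_i\mid\Pi,X_{<i},Y]=0,\qquad\mathsf E[\varphi_i\mid\Pi,X,Y_{>i}]=0.$$
The first identity makes $\varphi_i$ orthogonal to $f(\Pi)$, and to $\zeta_j$ and $\varphi_j$ for $j<i$. The second makes it orthogonal to $\zeta_j$ for $j>i$.

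Since $|\varphi_i|\le1$, we have $\mathsf E\varphi_i^2\le\mathsf E[\varphi_i\zeta_i]=\mathsf E[2qm_i]$. Writing $g=\sum_i\mathsf E[2qm_i]$, we get
$$\mathsf E\Big[(D-f(\Pi))\sum_i\varphi_i\Big]=g,\qquad\mathsf E\Big(\sum_i\varphi_i\Big)^2\le g.$$
By the Cauchy–Schwarz inequality, $\mathsf E(D-f(\Pi))^2\ge g$.

It remains to bound $g$. The total variation of $p_i$ around the cycle is at least twice its range, so
$$1-2qm_i\le2q\big(\max_ep_i(e)-m_i\big)\le q\sum_{\{e,e'\}\text{ adjacent}}|p_i(e)-p_i(e')|.$$
The terms at Alice's vertices have expected sum
$$\mathsf E\big|\mathsf E[\zeta_i\mid C_i,X_i]\big|=\mathsf E\big|\mathsf E[\zeta_i\mid\Pi,X,Y_{>i}]\big|\le\sqrt{2I(Y_i;\Pi\mid X,Y_{>i})}.$$
The last step uses the inequalities of Pinsker and Jensen, and the fact that $\zeta_i$ is uniform given $(X,Y_{>i})$. By the chain rule, these information terms sum to at most $H(\Pi)$. So the right sides sum to at most $\sqrt{2nH(\Pi)}$. Bob's vertices are symmetric. Hence $n-g\le2q\sqrt{2nH(\Pi)}$. □

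**6.2. Reduction to the Network.** The following construction adapts that of [6]. Take adjacent nodes $\rho$ and $\rho'$, neither of which crashes. Join them by $n$ paths
$$\rho-a_i-a_i'-v_i-d_i'-d_i-\rho'.$$
The promise holds with $\Lambda=5$, so a protocol runs for $T=5b$ rounds. Let $q=2T+1$, and define
$$A(x)=\min\{x+1,T+1\},\qquad B(x)=\min\{q-x,T+1\}.$$
Given $(X,Y)$, the nodes $a_i,a_i',d_i',d_i$ have crash times $A(X_i),A(Y_i),B(X_i),B(Y_i)$ respectively. A crash time of $T+1$ means that the node survives the run.

Call $i$ a *wrap* if $(X_i,Y_i)=(0,q-1)$. Node $v_i$ has input 0 if $i$ is a wrap, and input 1 otherwise. All other inputs are 0.

If $i$ is not a wrap, then $Y_i\ge T$ or $X_i\le T$, so one side of its path survives. Thus $S_{lo}=S_{hi}=n-\omega$, where $\omega$ is the number of wraps.

LEMMA 6.2. *For fixed coins, Alice and Bob can simulate a network protocol of cost $k$, and Alice can obtain its output, with at most $(2T+1)^{2k}$ possible transcripts.*

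*Proof.* Alice simulates $\rho$, Bob simulates $\rho'$, and they exchange the broadcasts of these two nodes round by round. Each bit is described by its value and its round, which gives the count.

To obtain the messages of $a_i$, Alice simulates path $i$ as though the pair were $(X_i,X_i)$ and $v_i$ had input 1. She feeds this simulation the true broadcasts of $\rho$ and $\rho'$. Bob obtains the messages of $d_i$ in the same way from $(Y_i,Y_i)$.

If $X_i=Y_i$, both simulations are exact. At a wrap, $a_i$ and $d_i$ are silent from round 1, both in truth and in the respective simulations.

In the remaining case, one side of the path never crashes. On the other side, the inner (primed) node has some crash time $t$, and the outer node has crash time $t+1$.

- The player on that side assumes that both crash at $t+1$. The first discrepancy is the inner node's message in round $t$. After that round the outer node is silent, so its messages are simulated correctly.
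- The other player assumes that both crash at $t$. The only discrepancy is the outer node's message in round $t$. No live node inside the path hears it.

So both players obtain the messages they need. □

*Proof of Theorem 1.2.* Let $n=\lfloor1/(4q\epsilon)^2\rfloor$. As integers,
$$\sum_iZ_i=\sum_iX_i-\sum_iY_i+q\omega.$$
An $\epsilon$-accurate output determines $\omega$ to within $\epsilon n$. Together with $\sum_iX_i$ and $\sum_iY_i$, it therefore determines $D$ to within $2q\epsilon n\le\sqrt n/2$.

Given a protocol of cost $k$, the players simulate it a constant number of times and take the median, which lowers the error probability to $10^{-4}$. By averaging, fix the coins so that this bound holds for random $(X,Y)$. Bob sends $\sum_iY_i$. Alice clips her estimate of $D$ to $[-10\sqrt n,10\sqrt n]$, rounds it to the nearest multiple of $\sqrt n/10$, and announces it. Call the result $f(\Pi)$. Then
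$$H(\Pi)=O\big(k\log(2b)+\log(1/\epsilon)\big).$$

We bound the $L_2$ distance between $f(\Pi)$ and $D$ in three parts.

- Clipping $D$ to the same interval changes it by at most $\sqrt{0.03n}$, because $\mathsf ED^4\le3n^2$.
- The clipped estimate is within $\sqrt{n/4+10^{-4}\cdot400n}=\sqrt{0.29n}$ of the clipped $D$.
- Rounding adds at most $\sqrt n/20$.

Hence $\mathsf E(D-f(\Pi))^2\le3n/4$. By Lemma 6.1,
$$H(\Pi)\ge\frac n{128q^2}=\Omega\Big(\frac1{\epsilon^2b^4}\Big).$$
When $c$ is small enough, the hypothesis of the theorem absorbs the term $\log(1/\epsilon)$, and the bound on $k$ follows. □

## 7. Concluding Remarks.

The $1/\epsilon^2$ cost of duplicate-insensitive sketches is the price of being both robust and fast. In the worst case, no protocol running within a polylogarithmic factor of the flooding time improves on it by more than a polylogarithmic factor. With more time the cost falls polynomially, however many nodes crash.

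Our bounds are tight only for polylogarithmic $\Lambda$ and $b\le\epsilon^{-1/3}$. For unrestricted $\Lambda$, they leave the exponent of $b$ between 3 and 4. We also do not know whether the term $1/(\epsilon b)$ is necessary. The upper bounds require crashes that are independent of the protocol's coins. They do not address duplicates that are present in the data itself, for which sketches such as that of [9] are still needed.

## REFERENCES

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM Transactions on Database Systems*, 38(4), 2013.

[2] P. S. Almeida, C. Baquero, M. Farach-Colton, P. Jesus, and M. A. Mosteiro. Fault-tolerant aggregation: Flow-updating meets mass-distribution. arXiv:1109.4373, 2011.

[3] M. Bawa, A. Gionis, H. Garcia-Molina, and R. Motwani. The price of validity in dynamic networks. *Journal of Computer and System Sciences*, 73(3), 2007.

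[4] M. Braverman and A. Rao. Information equals amortized communication. In *Proc. FOCS*, 2011.

[5] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41(5), 2012.

[6] B. Chen, H. Yu, Y. Zhao, and P. B. Gibbons. The cost of fault tolerance in multi-party communication complexity. *Journal of the ACM*, 61(3), 2014.

[7] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55(3), 1997.

[8] J. Considine, F. Li, G. Kollios, and J. Byers. Approximate aggregation techniques for sensor databases. In *Proc. ICDE*, 2004.

[9] G. Cormode, S. Tirthapura, and B. Xu. Time-decaying sketches for robust aggregation of sensor data. *SIAM Journal on Computing*, 39(4), 2009.

[10] S. Forster and G. Goranci. Dynamic low-stretch trees via dynamic low-diameter decompositions. In *Proc. STOC*, 2019.

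[11] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *Proc. STOC*, 2019.

[12] P. Indyk and D. Woodruff. Tight lower bounds for the distinct elements problem. In *Proc. FOCS*, 2003.

[13] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

[14] A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

[15] S. Madden, M. Franklin, J. Hellerstein, and W. Hong. TAG: a tiny aggregation service for ad-hoc sensor networks. In *Proc. OSDI*, 2002.

[16] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *Proc. SPAA*, 2013.

[17] S. Nath, P. B. Gibbons, S. Seshan, and Z. Anderson. Synopsis diffusion for robust aggregation in sensor networks. In *Proc. SenSys*, 2004.

[18] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3), 1983.

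[19] G. Varghese and N. A. Lynch. A tradeoff between safety and liveness for randomized coordinated attack. *Information and Computation*, 128(1), 1996.

[20] Y. Zhao, H. Yu, and B. Chen. Near-optimal communication-time tradeoff in fault-tolerant computation of aggregate functions. *Distributed Computing*, 29(1):17–38, 2016.
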